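\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\DPR}{DPR}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ph}{\hat{\mathbb{P}}}

\begin{document}
\title{Convergence of Wasserstein Robust Performative Prediction via a Four-Point Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deployed model can change the data on which it is next trained. Wang, Wang, and Johansson recently proved that a Wasserstein robust form of retraining converges linearly to a unique stable point, up to the error made in computing adversarial samples. This paper gives a simpler proof that compares function values instead of gradients. A single four-point inequality for the penalized loss, read in its two directions, controls both the adversary and the learner. Freezing the data distribution then identifies the limit as the only stable point. No first-order optimality condition or differentiability of the robust loss is needed, and the constants are no larger than the original ones. The same estimate yields the companion theorem on gradient descent without Danskin's theorem. We also recover the suboptimality bounds under one assumption fewer. Finally, a scalar example attains our rate and error radius for risk minimization.
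\end{abstract}

\begin{IEEEkeywords}
Performative prediction, distributionally robust optimization, stability of minimizers
\end{IEEEkeywords}

\section{Introduction}

People respond to the models that evaluate them. When a lender changes its scoring rule, for example, applicants change their profiles, and the lender has to retrain. Performative prediction \cite{perdomo} studies this loop. Its basic question is whether retraining approaches a stable point, that is, a model that is optimal for the data it generates.

Since the learner sees only a sample of the population, it is natural to guard against nearby distributions as well. Wang, Wang, and Johansson \cite{wwj} do so with a Wasserstein penalty whose weight depends on the model. In each round an adversary perturbs the samples, possibly inexactly. The learner then either minimizes the resulting risk (DR-RRM) or takes one projected gradient step (DR-RGD). The main results of \cite{wwj} are linear convergence theorems for these two methods.

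The analysis in \cite{wwj} is built on gradients. It first derives five Lipschitz bounds for the gradients of the penalized loss. It then runs four perturbation arguments with first-order optimality conditions, two for the adversary and two for the learner. It also differentiates the robust loss by Danskin's theorem and bounds the variation of that gradient. We show that most of this work can be avoided.

\subsection{Our Contributions}

The learner and the adversary optimize the same function $\phi$. Each player's response is governed by the Lipschitz constant of the change in its objective. For both players, that constant is read off from the same alternating sum of four values of $\phi$. We bound this sum once and obtain the following.

(1) Risk minimization: We prove \cite[Theorem~1]{wwj} in full (Theorem~\ref{thm:rm}). Derivatives enter only when the assumptions are translated into inequalities between function values. The distribution shift, the adversary's response and the approximation error are handled in one estimate. The fixed point is identified with the stable point by reusing the contraction for a constant distribution map, so no envelope theorem is needed.

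(2) Gradient descent: We deduce \cite[Theorem~2]{wwj} from the same estimate, without differentiating the robust loss (Theorem~\ref{thm:gd}).

(3) Suboptimality: We obtain \cite[Theorem~3]{wwj} with smaller constants and without its extra Lipschitz assumption (Theorem~\ref{thm:sub}).

Apart from elementary calculus and convexity, the proofs use only Banach's fixed-point theorem. Table~\ref{tab} compares the two analyses.

\begin{table}[t]
\centering
\caption{Ingredients of the convergence proofs.}
\label{tab}
\begin{tabular}{lll}
\hline
 & \cite{wwj} & This work\\
\hline
Estimates on $\phi$ & five gradient bounds & one inequality (and smoothness in $\theta$ for DR-RGD)\\
Estimates on the robust loss & Danskin's theorem, two gradient bounds & none\\
Perturbation arguments & four, by optimality conditions & one comparison of values, used for both players\\
Approximation error & separate argument for each method & one term of the common estimate\\
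Fixed points are the stable points & stated; follows from Danskin's theorem & proved by freezing the distribution\\
\hline
\end{tabular}
\end{table}

\subsection{Related literature}

The closest work is \cite{wwj}, from which we take the model, the algorithms and the statements. We know of no other proof of its theorems. Like \cite{wwj}, we follow the plan of Perdomo et al.\ \cite[Theorem~3.5]{perdomo}, which is to show that retraining is a contraction. Their gradient argument has been adapted to robust objectives \cite{jia}, to saddle-point problems \cite{wood}, and recently to general norms \cite{anagnostides} and partially performative settings \cite{lee}. The retraining schemes of \cite{jia,wood} solve a complete min-max problem in each round. In contrast, DR-RRM holds the adversarial samples fixed while the learner moves, and this lag adds a term to the rate. Without distribution shift, that term is the rate of alternating best response, found by composing two Lipschitz response maps in \cite[Section~4.1]{wangli}. The Lagrangian formulation, and its analysis through the smoothness of the robust loss, are due to Sinha et al.\ \cite{sinha}.

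Two of our tools have precedents. Lemma~\ref{lem:min} is a symmetric form of a classical stability estimate under quadratic growth; see \cite[Proposition~4.32]{bonnans}. Drusvyatskiy and Xiao \cite[Lemma~2.2]{dx} use a four-point bound, averaged over the data, to analyze algorithms without an adversary. Our contribution is to use one pointwise bound of this kind for both players and, together with the freezing argument, to remove all analysis of the robust loss's regularity from the convergence proofs.

Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:main} states the convergence results. Section~\ref{sec:sub} treats suboptimality, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. The convergence proofs are written out in the Appendix.

\section{Preliminaries and problem statement}\label{sec:problem}

\subsection{Performative prediction}

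Models lie in a closed convex set $\Theta\subset\mathbb{R}^n$ with more than one point. Data lie in a compact convex set $\Xi\subset\mathbb{R}^d$ of diameter $D_\xi$. The loss is $l:\Theta\times\Xi\to\mathbb{R}$, and deploying $\theta$ produces the distribution $\Ph(\theta)$ on $\Xi$. We write $W_1(\PP,\PP')$ for the infimum of $\E\|\xi-\xi'\|$ over all couplings of $\xi\sim\PP$ and $\xi'\sim\PP'$. Norms are Euclidean, and $\Lip(h)$ is the least Lipschitz constant of $h$ on its domain. A function $h$ is $\alpha$-strongly convex if $h-\frac{\alpha}{2}\|\cdot\|^2$ is convex.

\subsection{Distributionally robust optimization}

Given a penalty weight $\lambda(\theta)>0$, the penalized loss and the robust loss are
\[
\phi(\theta,\xi,\zeta)=l(\theta,\zeta)-\lambda(\theta)\|\xi-\zeta\|^2,
\qquad
f(\theta,\xi)=\max_{\zeta\in\Xi}\phi(\theta,\xi,\zeta).
\]
Thus an adversary may move a sample from $\xi$ to $\zeta$ at a quadratic price. The expectation of $f$ is the worst-case risk penalized by the squared 2-Wasserstein distance \cite[Proposition~1]{sinha}. This fact motivates the model and is not used below.

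\subsection{Distributionally robust performative prediction}

The decoupled performative risk of a candidate $x\in\Theta$ is $\DPR(\theta,x)=\E_{\xi\sim\Ph(\theta)}[f(x,\xi)]$. As in \cite[Eq.~(5)]{wwj}, a stable point $\theta_s$ and an optimum $\theta_o$ are defined by
\[
\theta_s\in\argmin_{x\in\Theta}\DPR(\theta_s,x),
\qquad
\theta_o\in\argmin_{x\in\Theta}\DPR(x,x).
\]

\section{Main results}\label{sec:main}

We work under the five assumptions of \cite{wwj}. Each is required for all $\theta,\theta'\in\Theta$ and $\xi,\zeta\in\Xi$.

\begin{assumption}\label{as:sens}
$W_1(\Ph(\theta),\Ph(\theta'))\le\varepsilon\|\theta-\theta'\|$.
\end{assumption}
\begin{assumption}\label{as:convex}
$l(\cdot,\zeta)$ is $m$-strongly convex.
\end{assumption}
\begin{assumption}\label{as:smooth}
$l$ is continuously differentiable. The gradient $\nabla_\theta l$ is $L_{\theta\theta}$-Lipschitz in $\theta$ and $L_{\theta\zeta}$-Lipschitz in $\zeta$, and $\nabla_\zeta l$ is $L_{\zeta\theta}$-Lipschitz in $\theta$.
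\end{assumption}
\begin{assumption}\label{as:lambda}
$0<\lambda_{\min}\le\lambda(\theta)\le\lambda_{\max}$, $\|\nabla\lambda(\theta)\|\le L_\lambda$, $\nabla\lambda$ is $H_\lambda$-Lipschitz, and $\gamma:=m-H_\lambda D_\xi^2>0$.
\end{assumption}
\begin{assumption}\label{as:concave}
$\phi(\theta,\xi,\cdot)$ is $\mu$-strongly concave, with $\mu>0$.
\end{assumption}

Since $\frac{H_\lambda}{2}\|\cdot\|^2-\lambda$ is convex and $\|\xi-\zeta\|\le D_\xi$, the function $\phi(\cdot,\xi,\zeta)$ is $\gamma$-strongly convex. Set
\[
L=\min\{L_{\theta\zeta},L_{\zeta\theta}\},\qquad
b=2L_\lambda D_\xi,\qquad
a=L+b,\qquad
K=b+2\lambda_{\max}a/\mu .
\]
The corresponding constants of \cite{wwj} satisfy
\begin{equation}\label{eq:dictionary}
L^\phi_{\theta\zeta}=L_{\theta\zeta}+b\ge a,\qquad
L^\phi_{\zeta\theta}=L_{\zeta\theta}+b\ge a,\qquad
L^f_{\theta\xi}=b+2\lambda_{\max}L^\phi_{\theta\zeta}/\mu\ge K .
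\end{equation}

\subsection{Performative risk minimization}

Let $\zeta^*(\theta,\xi)$ be the unique maximizer of $\phi(\theta,\xi,\cdot)$. The algorithm computes a point $z(\theta,\xi)\in\Xi$ with $\|z(\theta,\xi)-\zeta^*(\theta,\xi)\|\le\delta$. (The tolerance $\delta$ is called $\epsilon$ in \cite{wwj}.) The choice of $z$ may change from round to round. It is measurable in $\xi$, which is automatic for empirical distributions. For a distribution $\PP$ on $\Xi$ and $x\in\Theta$, define
\[
F_{\theta,\PP}(x)=\E_{\xi\sim\PP}\big[\phi(x,\xi,\zeta^*(\theta,\xi))\big],
\qquad
F^\delta_{\theta,\PP}(x)=\E_{\xi\sim\PP}\big[\phi(x,\xi,z(\theta,\xi))\big].
\]
We drop the subscript $\PP$ when $\PP=\Ph(\theta)$. These functions are continuous and $\gamma$-strongly convex, so each has a unique minimizer on $\Theta$. The DR-RRM update is
\begin{equation}\label{eq:rrm}
\theta_{t+1}=\argmin_{x\in\Theta}F^\delta_{\theta_t}(x).
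\end{equation}
The only property of $f$ that the convergence proofs need is immediate from its definition as a maximum:
\begin{equation}\label{eq:touch}
F_{\theta,\PP}(x)\le\E_{\xi\sim\PP}[f(x,\xi)],\qquad\text{with equality at }x=\theta .
\end{equation}

The first lemma bounds the distance between two minimizers, and the second is the four-point inequality.

\begin{lemma}\label{lem:min}
Let $h,h'$ be $\alpha$-strongly convex on the same convex set, with minimizers $u,u'$. Then
\begin{equation}\label{eq:growth}
h(v)\ge h(u)+\tfrac{\alpha}{2}\|v-u\|^2
\end{equation}
for all $v$ in that set, and $\alpha\|u-u'\|\le\Lip(h-h')$.
\end{lemma}

\begin{lemma}\label{lem:four}
Under Assumptions~\ref{as:smooth} and~\ref{as:lambda}, for all $\theta,\theta'\in\Theta$ and $\xi,\xi',\zeta,\zeta'\in\Xi$,
\begin{equation}\label{eq:four}
\big|\phi(\theta,\xi,\zeta)-\phi(\theta',\xi,\zeta)-\phi(\theta,\xi',\zeta')+\phi(\theta',\xi',\zeta')\big|
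\le\|\theta-\theta'\|\big(b\|\xi-\xi'\|+a\|\zeta-\zeta'\|\big).
\end{equation}
\end{lemma}

Inequality \eqref{eq:four} is a Lipschitz bound in $\zeta$ for a change in the adversary's objective. It is also a Lipschitz bound in $\theta$ for a change in the learner's objective. The two readings combine into one estimate.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{as:smooth}--\ref{as:concave}, for all $\theta,\theta'\in\Theta$ and all distributions $\PP,\PP'$ on $\Xi$,
\[
\Lip\big(F^\delta_{\theta,\PP}-F_{\theta',\PP'}\big)\le\frac{a^2}{\mu}\|\theta-\theta'\|+K\,W_1(\PP,\PP')+a\delta .
\]
In particular, the bound with $\delta=0$ holds for $F_{\theta,\PP}-F_{\theta',\PP'}$.
\end{lemma}

\begin{theorem}\label{thm:rm}
Suppose that Assumptions~\ref{as:sens}--\ref{as:concave} hold and that $\kappa_{\rm rm}:=(\varepsilon K+a^2/\mu)/\gamma<1$. Then there is exactly one stable point $\theta_s$, and the iterates \eqref{eq:rrm} satisfy
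\[
\|\theta_t-\theta_s\|\le\kappa_{\rm rm}^t\|\theta_0-\theta_s\|+\frac{a\delta}{\gamma(1-\kappa_{\rm rm})},\qquad t\ge0 .
\]
In particular, for $\delta=0$ they converge to $\theta_s$ linearly at rate $\kappa_{\rm rm}$.
\end{theorem}

We prove Lemmas~\ref{lem:min}--\ref{lem:key} and Theorem~\ref{thm:rm} in the Appendix.

\begin{remark}
Theorem~1 of \cite{wwj} is the same statement with the rate $(\varepsilon L^f_{\theta\xi}+L^\phi_{\theta\zeta}L^\phi_{\zeta\theta}/\mu)/\gamma$ and with $L^\phi_{\theta\zeta}\delta$ in place of $a\delta$. By \eqref{eq:dictionary}, its hypothesis implies ours, and our bound implies its bound.
\end{remark}

\begin{remark}
Assumptions~\ref{as:convex}--\ref{as:lambda} enter the proof only through \eqref{eq:four}, the bound $0<\lambda\le\lambda_{\max}$, the continuity of $\phi$, and its strong convexity in $\theta$. The proof therefore covers nonsmooth losses without change. For example, a term $\|\theta\|_1$ added to $l$ cancels in \eqref{eq:four}, although it can make $f$ nondifferentiable.
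\end{remark}

\subsection{Performative gradient descent}

With a step size $\eta>0$, the DR-RGD update is
\begin{equation}\label{eq:rgd}
\theta_{t+1}=\Proj_\Theta(\theta_t-\eta g_t),\qquad
g_t=\E_{\xi\sim\Ph(\theta_t)}\big[\nabla_\theta\phi(\theta_t,\xi,z(\theta_t,\xi))\big].
\end{equation}
Since $\nabla_\theta\phi$ is continuous and $\Xi$ is compact, $g_t=\nabla F^\delta_{\theta_t}(\theta_t)$. Lemma~\ref{lem:key} therefore controls this method too.

\begin{theorem}\label{thm:gd}
Suppose that Assumptions~\ref{as:sens}--\ref{as:concave} hold, and put $\beta=L_{\theta\theta}+H_\lambda D_\xi^2+a^2/\mu+\varepsilon K$. If $\gamma>\varepsilon K$ and $0<\eta<2(\gamma-\varepsilon K)/\beta^2$, then
\[
\kappa_{\rm gd}:=\sqrt{1-2\eta(\gamma-\varepsilon K)+\eta^2\beta^2}<1,
\]
there is exactly one stable point $\theta_s$, and the iterates \eqref{eq:rgd} satisfy
\[
\|\theta_t-\theta_s\|\le\kappa_{\rm gd}^t\|\theta_0-\theta_s\|+\frac{\eta a\delta}{1-\kappa_{\rm gd}},\qquad t\ge0 .
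\]
In particular, for $\delta=0$ they converge to $\theta_s$ linearly at rate $\kappa_{\rm gd}$.
\end{theorem}

The proof, also in the Appendix, does not require $\kappa_{\rm rm}<1$.

\begin{remark}
Theorem~2 of \cite{wwj} has $L^f_{\theta\xi}$, $L^\phi_{\theta\zeta}L^\phi_{\zeta\theta}$ and $L^\phi_{\theta\zeta}\delta$ in place of $K$, $a^2$ and $a\delta$. By \eqref{eq:dictionary}, every step size allowed there is allowed here, and our rate and radius are no larger.
\end{remark}

\section{Suboptimality guarantee}\label{sec:sub}

We next compare the stable point with the optimum, by the argument of \cite[Theorem~4.3]{perdomo} and \cite[Theorem~3]{wwj}. Here too it is simpler to treat $f$ as a maximum than to follow the maximizer.

\begin{theorem}\label{thm:sub}
Suppose that Assumptions~\ref{as:sens}--\ref{as:concave} hold, and put $M=2\lambda_{\max}D_\xi$. Every stable point $\theta_s$ and every optimum $\theta_o$ satisfy
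\[
\|\theta_s-\theta_o\|\le\frac{2\varepsilon M}{\gamma},\qquad
\DPR(\theta_s,\theta_s)-\DPR(\theta_o,\theta_o)\le\frac{(\varepsilon M)^2}{2\gamma}.
\]
\end{theorem}

\begin{proof}
For each $\zeta$, the function $\phi$ is $\gamma$-strongly convex in $\theta$ and $M$-Lipschitz in $\xi$. Both properties pass to the maximum $f$. Let $r$ be the distance and $\Delta\ge0$ the risk gap in the statement. By \eqref{eq:growth} for $\DPR(\theta_s,\cdot)$ and then Assumption~\ref{as:sens},
\[
\Delta+\tfrac{\gamma}{2}r^2\le\DPR(\theta_s,\theta_o)-\DPR(\theta_o,\theta_o)\le\varepsilon Mr .
\]
Dropping $\Delta$ gives the first bound. Maximizing $\varepsilon Mr-\gamma r^2/2$ over $r$ gives the second.
\end{proof}

\begin{remark}
Theorem~3 of \cite{wwj} also assumes that $l$ is $L_\zeta$-Lipschitz in $\zeta$. Its bounds are $2\varepsilon L^f_\xi/\gamma$ and $2(\varepsilon L^f_\xi)^2/\gamma$, where $L^f_\xi=M+2\lambda_{\max}(L_\zeta+M)/\mu\ge M$.
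\end{remark}

\section{Example}\label{sec:example}

The following instance shows that the rate and the radius in Theorem~\ref{thm:rm} can be attained. Let $n=d=1$ and $l(\theta,\zeta)=\frac m2\theta^2+L\theta\zeta$ with $L>0$. Let $\lambda$ be constant, so that we may take $L_\lambda=H_\lambda=0$, and let $\Ph(\theta)$ be the point mass at $\varepsilon\theta$. Then $\gamma=m$, $\mu=2\lambda$ and $a=K=L$. Choose $m$ so that $\kappa_{\rm rm}=L(\varepsilon+L/\mu)/m<1$. Take $\Theta=[-R,R]$ with $R>L\delta/(m(1-\kappa_{\rm rm}))$, and $\Xi=[-S,S]$ with $S=(\varepsilon+L/\mu)R+\delta$.

Here $\zeta^*(\theta,\varepsilon\theta)=(\varepsilon+L/\mu)\theta$ and $\theta_s=0$. For the admissible choice $z=\zeta^*+\delta\sign\theta$, the update \eqref{eq:rrm} reads $\theta_{t+1}=-\kappa_{\rm rm}\theta_t-(L\delta/m)\sign\theta_t$, which stays in $\Theta$. Hence, for $\theta_0\ne0$,
\[
|\theta_t-\theta_s|=\kappa_{\rm rm}^t|\theta_0-\theta_s|+(1-\kappa_{\rm rm}^t)\frac{a\delta}{\gamma(1-\kappa_{\rm rm})}.
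\]
The bound of Theorem~\ref{thm:rm} is thus an equality for $\delta=0$, and an equality in the limit $t\to\infty$ for $\delta>0$.

\section{Conclusion}\label{sec:conclusion}

The convergence of robust repeated risk minimization follows from one four-point inequality and the quadratic growth of strongly convex functions. The robust loss enters only through the elementary relation \eqref{eq:touch}. The same estimate handles gradient descent, and all three theorems of \cite{wwj} are recovered with constants at least as good.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
For $0<s<1$, minimality and strong convexity give
\[
0\le\frac{h(u+s(v-u))-h(u)}{s}\le h(v)-h(u)-\tfrac{\alpha}{2}(1-s)\|v-u\|^2 .
\]
Letting $s\to0$ proves \eqref{eq:growth}. Adding \eqref{eq:growth} for $h$ at $v=u'$ and for $h'$ at $v=u$ gives
\[
\alpha\|u-u'\|^2\le(h-h')(u')-(h-h')(u)\le\Lip(h-h')\,\|u-u'\| .\qedhere
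\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
The loss contributes at most $L\|\theta-\theta'\|\|\zeta-\zeta'\|$ to the left side of \eqref{eq:four}. This is the mean value inequality, applied to $l(\cdot,\zeta)-l(\cdot,\zeta')$ if $L=L_{\theta\zeta}$ and to $l(\theta,\cdot)-l(\theta',\cdot)$ otherwise. The penalty contributes
\[
|\lambda(\theta)-\lambda(\theta')|\cdot\big|\|\xi-\zeta\|^2-\|\xi'-\zeta'\|^2\big|
\le L_\lambda\|\theta-\theta'\|\cdot2D_\xi\big(\|\xi-\xi'\|+\|\zeta-\zeta'\|\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix $\xi,\xi'\in\Xi$. The function $\phi(\theta,\xi,\cdot)-\phi(\theta',\xi,\cdot)$ is $a\|\theta-\theta'\|$-Lipschitz by \eqref{eq:four}. The function $\phi(\theta',\xi,\cdot)-\phi(\theta',\xi',\cdot)$ is affine with slope $2\lambda(\theta')(\xi-\xi')$. Lemma~\ref{lem:min}, applied to $-\phi(\theta,\xi,\cdot)$ and $-\phi(\theta',\xi',\cdot)$, therefore gives
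\[
\mu\|\zeta^*(\theta,\xi)-\zeta^*(\theta',\xi')\|\le a\|\theta-\theta'\|+2\lambda_{\max}\|\xi-\xi'\| .
\]
Reading \eqref{eq:four} in the other direction, we obtain
\begin{align*}
\Lip\big(\phi(\cdot,\xi,z(\theta,\xi))-\phi(\cdot,\xi',\zeta^*(\theta',\xi'))\big)
&\le b\|\xi-\xi'\|+a\big(\delta+\|\zeta^*(\theta,\xi)-\zeta^*(\theta',\xi')\|\big)\\
&\le\frac{a^2}{\mu}\|\theta-\theta'\|+K\|\xi-\xi'\|+a\delta .
\end{align*}
Under any coupling of $\xi\sim\PP$ and $\xi'\sim\PP'$, the function on the left has expectation $F^\delta_{\theta,\PP}-F_{\theta',\PP'}$. Take expectations, and then the infimum over couplings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rm}]
\emph{Step 1: convergence.} Lemma~\ref{lem:min}, Lemma~\ref{lem:key} and Assumption~\ref{as:sens} give
\[
\big\|\argmin F^\delta_\theta-\argmin F_{\theta'}\big\|\le\kappa_{\rm rm}\|\theta-\theta'\|+a\delta/\gamma .
\]
The case $\delta=0$ says that $\theta\mapsto\argmin F_\theta$ is a contraction of $\Theta$. By Banach's theorem, exactly one point $\theta_s$ satisfies $\theta_s=\argmin F_{\theta_s}$. The case $(\theta,\theta')=(\theta_t,\theta_s)$ says that
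\[
\|\theta_{t+1}-\theta_s\|\le\kappa_{\rm rm}\|\theta_t-\theta_s\|+a\delta/\gamma,
\]
and the stated bound follows by induction.

\emph{Step 2: $\theta_s$ is the only stable point.} For $x\ne\theta_s$, relation \eqref{eq:touch} gives
\begin{equation}\label{eq:strict}
\DPR(\theta_s,x)\ge F_{\theta_s}(x)>F_{\theta_s}(\theta_s)=\DPR(\theta_s,\theta_s).
\end{equation}
Hence $\theta_s$ is stable. Conversely, let $\bar\theta$ be stable, and freeze the distribution at $\PP=\Ph(\bar\theta)$. The constant map $\theta\mapsto\PP$ satisfies Assumption~\ref{as:sens} with the same $\varepsilon$. Step~1 for this map provides a point $u$ with $u=\argmin F_{u,\PP}$, and \eqref{eq:strict} for this map shows that $u$ is the only minimizer of $\E_{\xi\sim\PP}[f(\cdot,\xi)]$. Being stable, $\bar\theta$ also minimizes this function, so $u=\bar\theta$. Thus $\bar\theta=\argmin F_{\bar\theta}$, which forces $\bar\theta=\theta_s$.
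\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
The component of $g_t$ orthogonal to the affine hull of $\Theta$ does not affect \eqref{eq:rgd}. We may therefore work in that hull, where $\Theta$ is the closure of its interior. Then $\|\nabla h\|\le\Lip(h)$ on $\Theta$ for every continuously differentiable $h$.

Put $g(\theta)=\nabla F_\theta(\theta)$, the gradient of $x\mapsto F_\theta(x)$ at $x=\theta$. Fix $\theta,\theta'\in\Theta$ and let $r=\|\theta-\theta'\|$. By Assumptions~\ref{as:smooth} and~\ref{as:lambda}, $\nabla F_\theta$ is $(L_{\theta\theta}+H_\lambda D_\xi^2)$-Lipschitz. Lemma~\ref{lem:key} and Assumption~\ref{as:sens} then give
\[
\|g(\theta)-g(\theta')\|\le\|\nabla F_\theta(\theta)-\nabla F_\theta(\theta')\|+\Lip(F_\theta-F_{\theta'})\le\beta r .
\]
Next let $J=F_{\theta',\Ph(\theta)}$. By \eqref{eq:touch}, $F_\theta(\theta)\ge J(\theta)$ and $F_\theta(\theta')\le J(\theta')$. By Lemma~\ref{lem:key}, $\Lip(J-F_{\theta'})\le\varepsilon Kr$. Adding the strong convexity inequalities for $F_\theta$ at $\theta$ and for $F_{\theta'}$ at $\theta'$, we get
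\begin{align*}
\langle g(\theta)-g(\theta'),\theta-\theta'\rangle
&\ge\gamma r^2+(F_\theta-F_{\theta'})(\theta)-(F_\theta-F_{\theta'})(\theta')\\
&\ge\gamma r^2+(J-F_{\theta'})(\theta)-(J-F_{\theta'})(\theta')
\ \ge\ (\gamma-\varepsilon K)r^2 .
\end{align*}

We finish with the usual argument for a strongly monotone map, as in \cite{wwj}. Let $T(\theta)=\Proj_\Theta(\theta-\eta g(\theta))$. The projection is nonexpansive, so expanding the square gives
\[
\|T(\theta)-T(\theta')\|^2\le\big(1-2\eta(\gamma-\varepsilon K)+\eta^2\beta^2\big)r^2 .
\]
The factor in parentheses is nonnegative, as one sees by taking $r>0$, and it is less than $1$ by the choice of $\eta$. Hence $T$ is a $\kappa_{\rm gd}$-contraction and has a unique fixed point $\theta_s$.

The equation $T(\theta)=\theta$ means that $\langle g(\theta),x-\theta\rangle\ge0$ for all $x\in\Theta$, that is, $\theta=\argmin F_\theta$. This last equation thus has exactly one solution for every distribution map satisfying Assumption~\ref{as:sens}. That is all Step~2 above took from Step~1, so $\theta_s$ is the only stable point. Finally, Lemma~\ref{lem:key} gives $\|g_t-g(\theta_t)\|\le\Lip(F^\delta_{\theta_t}-F_{\theta_t})\le a\delta$. Therefore
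\[
\|\theta_{t+1}-\theta_s\|\le\|T(\theta_t)-T(\theta_s)\|+\eta a\delta\le\kappa_{\rm gd}\|\theta_t-\theta_s\|+\eta a\delta,
\]
and the stated bound follows by induction.
\end{proof}

\end{document}
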